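# A short proof of the approximation guarantee for data-dependent furthest neighbor hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Curtin and Gardner's theorem that `GuaranteedDrusillaHash` always returns an $\epsilon$-approximate furthest neighbor. The proof consists of one averaging step and two further uses of the triangle inequality. It needs no lemma and treats all queries alike, whatever their norm. The algorithm, its constant and the range of $\epsilon$ are unchanged. A small variation of the argument also gives the exact worst-case approximation ratio.

## 1 Introduction

Furthest neighbor search asks for the point of a dataset that lies furthest from a given query. It is used to diversify recommendations [1] and in complete linkage clustering [2]. Since exact search is expensive on large datasets, a common remedy is to fix a set of candidates in advance and scan only those.

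Curtin and Gardner [3] choose their candidates by distance from the mean. Their algorithm `GuaranteedDrusillaHash` keeps every point outside a small central ball, along with a representative of the points left inside. Their main theorem says that this gives a $(1+\epsilon)$-approximation for every query.

Their proof measures the error against the norm of the query. That norm can be zero, so queries near the mean need a separate argument. We instead measure the error against the furthest neighbor distance, which is never small. This gives:

- A proof of the full theorem in a few lines (Theorem 1).
- The exact worst-case ratio of the algorithm, as a by-product (Proposition 1).

Both are proved in Section 6, without appeal to any outside result.

## 2 Notation and formal problem description

Let $S_r \subset \mathbb{R}^d$ be a finite set of *reference points*, and let $p_q \in \mathbb{R}^d$ be a *query point*. Distances are measured in the Euclidean norm, although the proofs work for any norm. We write $p_{fn}$ for a reference point furthest from $p_q$, and $\hat p_{fn}$ for the point that the algorithm returns. Put

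$$D = \|p_q - p_{fn}\|, \qquad \hat D = \|p_q - \hat p_{fn}\|.$$

For $\epsilon > 0$, the returned point is an *$\epsilon$-approximate furthest neighbor* if $D/\hat D < 1+\epsilon$. If several points tie for furthest, the choice of $p_{fn}$ does not affect this condition.

We assume that $S_r$ has at least two distinct points. This is implicit in [3]: otherwise the problem is trivial and the algorithm stores nothing.

## 3 Related work

Indyk [4] and Pagh et al. [5] use random projections to find approximate furthest neighbors in high dimensions. Their guarantees are probabilistic, whereas that of Curtin and Gardner holds on every run.

The closest work is the original proof [3, Section 6]. Let $M$ be the largest norm in the mean-centered reference set. A lemma, proved by contradiction, shows that a query of norm less than $M/3$ has a furthest neighbor of norm greater than $M/3$, and so is answered exactly. The other queries are split according to the norm of their furthest neighbor. In the last case, $D$ and $\hat D$ are each compared with $\|p_q\|$, and the resulting rational function of $M/\|p_q\|$ is bounded by a chain of estimates.

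Later versions of that work [6, 7] use the name `DrusillaSelect`. We did not have their texts at hand. As we recall them, they keep this line of proof and change the threshold from $\epsilon/15$ to $\epsilon/(6+3\epsilon)$. Our proof covers both thresholds. We know of no other proof of the theorem.

A candidate set that serves every query is also called a *coreset*. Goel, Indyk and Varadarajan [8] obtain a $\sqrt2$-approximation from the points that define the smallest enclosing ball. More recent coresets cover simple polygons [9] and planar metrics [10].

Our proof borrows a folklore principle from this area, recorded for instance by de Berg and Theocharous [9, Section 1]. Every furthest neighbor distance is at least half the diameter of the dataset, so a small cluster can be replaced by any one of its members. That principle is not ours. What we add is the observation that, combined with an averaging step, it replaces the whole analysis in [3].

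## 4 Furthest neighbor distance and the mean

The picture behind the proof is as follows. The ball of radius $D$ around the query contains every reference point. Being convex, it also contains their mean. So every reference point is within $2D$ of the mean, wherever the query lies.

It follows that a central ball which is small compared with the dataset is also small compared with $D$. Exchanging one point of that ball for another can then cause only a small relative error.

## 5 The algorithm: `GuaranteedDrusillaHash`

We restate Algorithm 2 of [3]. Its parameters are the approximation level $\epsilon$ and an integer table size $m \ge 1$. The original keeps the $k$ furthest candidates; the theorem concerns the first of these, so we return only that one.

1. Translate the reference and query points so that $S_r$ has mean zero. Set $M = \max_{p \in S_r}\|p\|$ and $\delta = \epsilon/15$. Set $n[p] = \|p\|$ for each $p \in S_r$.
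2. While $\max_p n[p] > \delta M$:
   - Let $v$ be the unit vector in the direction of a point that maximizes $n[p]$.
   - Give each point with $n[p] \ne 0$ the score $|p^T v| - \|p - (p^T v)v\|$.
   - Put the $m$ highest-scoring of these points in a new table (all of them, if fewer remain), and set $n[p] = 0$ for each point in the table.
3. If some point still has $n[p] \neq 0$, choose any such point as the *shrug point* $p_{sh}$.
4. For each query, scan the tables and the shrug point, if there is one, and return the furthest point scanned.

The loop terminates, because each pass sets at least one more value $n[p]$ to zero.

Call a reference point *leftover* if it is nonzero and lies in no table. These are exactly the points with $n[p] \neq 0$ after the loop. The stopping rule and step 3 therefore say:

> $(\ast)$ Every leftover point has norm at most $\delta M$. If there are any leftover points, one of them is the shrug point.

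This is all that the proof of the theorem uses about the construction.

## 6 Guaranteed approximation

We can now prove the main result.

**Theorem 1** (Curtin and Gardner [3, Theorem 1]). *Let $0 < \epsilon < 1$ and $m \ge 1$. For every query point $p_q$, the point $\hat p_{fn}$ returned by* `GuaranteedDrusillaHash` *satisfies*

$$\frac{\|p_q - p_{fn}\|}{\|p_q - \hat p_{fn}\|} < 1+\epsilon .$$

*Proof.* The nonzero reference points $p$ sum to zero, so the corresponding vectors $p_q - p$ have average $p_q$. One of these vectors therefore has length at least $\|p_q\|$. That is, some nonzero reference point is at least as far from the query as the origin is. Hence $\|p_q\| \le D$, and we may take $p_{fn} \ne 0$. Every reference point $p$ satisfies $\|p\| \le \|p - p_q\| + \|p_q\| \le 2D$, so

$$0 < M \le 2D. \tag{1}$$

If $p_{fn}$ is in a table, the answer is exact. Otherwise $p_{fn}$ is leftover. By $(\ast)$ and (1), the shrug point exists and $\|p_{fn} - p_{sh}\| \le 2\delta M \le 4\delta D$. Therefore

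$$\hat D \;\ge\; \|p_q - p_{sh}\| \;\ge\; D - 4\delta D \;>\; \frac{D}{1+\epsilon},$$

where the last step uses $4\delta < \epsilon/2 < \epsilon/(1+\epsilon)$. $\square$

The value of $\delta$ enters only through the inequality $4\delta < \epsilon/(1+\epsilon)$. This also holds for $\delta = \epsilon/(6+3\epsilon)$ when $0<\epsilon<1$.

The argument also avoids two small, repairable defects in [3]. Equation (9) there has $1+\delta^2\alpha^2$ in a denominator that should be $1-\delta^2\alpha^2$, and the shrug point is used without checking that it exists.

The theorem does not depend on anything that follows. If we replace (1) by a bound in terms of $\hat D$, we obtain the best possible constant.

**Proposition 1.** *Run the algorithm with any threshold $0<\delta<1$ and any table size $m \ge 1$. Then every query satisfies*

$$\frac{D}{\hat D} \le \frac{1+3\delta}{1-\delta}.$$

*For every such $\delta$ and $m$, equality holds for some dataset on the real line, some query and some permitted choice of shrug point.*

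*Proof.* As before, either the answer is exact or we may take $p_{fn}$ to be leftover. In the second case, the shrug point exists and $D \le \hat D + 2\delta M$. By $(\ast)$, a point $p^*$ of norm $M$ lies in a table. Both $p^*$ and $p_{sh}$ are scanned, so both are within $\hat D$ of the query. Thus

$$(1-\delta)M \le \|p^* - p_{sh}\| \le 2\hat D .$$

Combining the two bounds gives

$$\frac{D}{\hat D} \le 1 + \frac{4\delta}{1-\delta} = \frac{1+3\delta}{1-\delta}.$$

For equality, take the query $p_q = (1+\delta)/2$, and let $S_r$ consist of:

- $m$ points of the interval $(p_q, 1]$, one of which is $1$;
- the two points $\delta$ and $-\delta$;
- finitely many points of $(-\delta, 0)$, chosen to make the total sum zero.

Then $S_r$ has mean zero and $M = 1$. On the line, the score of $p$ is $|p|$. So the first table takes the first $m$ points, and the loop stops. With $p_{sh} = \delta$, we have $\hat D = (1-\delta)/2$. The true furthest neighbor is $-\delta$, at distance $D = (1+3\delta)/2$. $\square$

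Consequently, a threshold $\delta \in (0,1)$ guarantees an $\epsilon$-approximation for all inputs and all choices of shrug point if and only if $\delta < \epsilon/(4+\epsilon)$. At the original threshold $\delta = \epsilon/15$, the worst-case ratio is exactly $1 + 4\epsilon/(15-\epsilon)$.

## 7 Conclusion

The guarantee for `GuaranteedDrusillaHash` follows from two facts: the algorithm loses at most $2\delta M$ in distance, and every furthest neighbor distance is at least $M/2$. Neither depends on where the query lies. The lemma, the split on the query norm and the rational-function estimates of the original proof can therefore all be dropped.

Proposition 1 shows how far the threshold can be raised while the shrug point remains arbitrary. A natural next question is how much more can be gained by choosing that point carefully.
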